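# Principal Components as Least Squares: A Short Proof of Asymptotic Normality in Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the principal component estimators of the loadings and factors of a large approximate factor model are asymptotically normal. The eigenvector equation says exactly that the estimated loadings are a linear transformation of the unfeasible least squares loadings, plus one remainder. A single substitution shows that the remainder is of order $1/n+1/T$. The result for the factors and the limit of the transformation then follow from three $r$-dimensional equations. The only perturbation result used is Weyl's inequality.

## 1 Introduction

Suppose that $n$ zero-mean time series, observed at $T$ dates, are driven by $r$ common factors:

$$
x_{it}=\lambda_i'F_t+e_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1}
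$$

The loadings $\lambda_i$ and the factors $F_t$ are unobserved vectors in $\mathbb R^r$. The idiosyncratic components $e_{it}$ may be weakly correlated across series and over time. The basic inferential result for this model is due to Bai (2003): up to an $r\times r$ transformation $\widehat H$, the Principal Component (PC) estimators of $\lambda_i$ and $F_t$ are asymptotically normal, with rates $\sqrt T$ and $\sqrt n$. We prove this result in the form given by Barigozzi (2022, Theorems 1 and 2), which expresses the limits through those of the unfeasible Ordinary Least Squares (OLS) estimators.

The usual proofs expand both copies of the data matrix in the eigenvector equation. Bai (2003) bounds the resulting sums one at a time. Barigozzi (2022) first obtains consistency from the Davis–Kahan theorem, using a second transformation matrix, and then refines it through several six-term decompositions.

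The simplest proof we know of is that of Bai and Ng (2020), extended to weaker loadings in Bai and Ng (2023). After bounding the idiosyncratic sample covariance, the 2020 proof establishes:

1. consistency of the factor and loading spaces (Proposition 1);
2. the limit of the cross-moment of estimated and true factors (Proposition 2);
3. a bound on an idiosyncratic quadratic form in the estimated factors (Lemma 2);
4. the equivalence of five transformation matrices up to order $1/n+1/T$ (Lemma 3);
5. four bounds on cross-products involving the estimation errors (Lemma 4).

Later work pursues finer conclusions under additional conditions, such as fixed estimation targets (Jiang, Uematsu, and Yamagata, 2023) and simultaneous inference (Zhang, Barigozzi, and Cho, 2026).

Here we expand only one copy of the data matrix. The OLS estimator and $\widehat H$ then appear exactly, with a single remainder. Steps 3 and 4 are no longer needed, nor is any preliminary result on the estimated factors. What is left of steps 1 and 5 takes one line each.

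Several ingredients are known. The asymptotic equivalence of PC and OLS appears in Bai and Ng (2020) and Barigozzi (2022; 2023, Corollary 1). Our identity (7) can also be obtained by composing the two regression identities of Bai and Ng (2020). We follow Bai and Ng (2020, 2023) in working with matrix norms and in the treatment of the eigenvalues. Comparing an eigenvector with a linear function of the data is also the theme of Abbe, Fan, Wang, and Zhong (2020). Our contribution is the short route from (7) to both theorems.

**Contributions and outline.** Section 2 defines the estimators. The rest is organized as follows.

*Assumptions.* Section 3 lists the conditions, all of which are used in Barigozzi (2022). The fourth-moment assumption of that paper has to be read in the way it is used there, because both theorems are false under its literal wording.

*Asymptotic theory.* Section 4 compares PC with OLS, Section 5 finds the limit of $\widehat H$, and Section 6 deduces the two theorems.

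*Proofs.* Appendix A proves the lemma and the two propositions on which the theorems rest. Appendix B justifies our reading of the fourth-moment assumption and is not used in the main proof.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|Y|_2:=(\mathbb E\|Y\|_F^2)^{1/2}$. Stochastic orders of matrices refer to their norms, and limits are taken as $n,T\to\infty$. The generic constant $C$ and all $O_P$ bounds do not depend on $i,t,n,T$. Inverses are taken on events whose probability tends to one. We set

$$
\delta:=\frac1n+\frac1T,\qquad\text{so that}\qquad \frac1{\sqrt{nT}}\le\sqrt{\frac\delta n}\le\delta .
$$

Weyl's inequality states that the $j$th largest eigenvalues of two symmetric matrices $A$ and $B$ of the same size differ by at most $\|A-B\|$.

## 2 The principal component and least squares estimators

Write (1) as $X=F\Lambda'+E$, where $X$ and $E$ are $T\times n$, $F$ is $T\times r$, and $\Lambda$ is $n\times r$. The rows of $X$ and $E$ are $x_t'$ and $e_t'$, and their columns are $x_{(i)}$ and $e_{(i)}$. Let $S_F:=F'F/T$ and $S_\Lambda:=\Lambda'\Lambda/n$.

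Let the diagonal matrix $\widehat D$ contain the $r$ largest eigenvalues of $X'X/(nT)$ in decreasing order, and let $\widehat V$ contain corresponding orthonormal eigenvectors. The PC estimators are $\widehat\Lambda:=\sqrt n\,\widehat V\widehat D^{1/2}$, with rows $\widehat\lambda_i'$, and $\widehat F_t:=(\widehat\Lambda'\widehat\Lambda)^{-1}\widehat\Lambda'x_t$. They satisfy

$$
\frac{X'X}{nT}\widehat\Lambda=\widehat\Lambda\widehat D,\qquad
\widehat D=\frac{\widehat\Lambda'\widehat\Lambda}{n},\qquad
\widehat D\widehat F_t=\frac{\widehat\Lambda'x_t}{n}. \tag{2}
$$

The transformation matrix is that of Barigozzi (2022):

$$
\widehat H:=S_F\,\frac{\Lambda'\widehat\Lambda}{n}\,\widehat D^{-1}. \tag{3}
$$

Regressing the data on the true factors, or on the true loadings, gives

$$
\widehat\Lambda^{\rm OLS}:=\frac{X'F}{T}S_F^{-1},\qquad
\widehat F_t^{\rm OLS}:=S_\Lambda^{-1}\frac{\Lambda'x_t}{n}. \tag{4}
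$$

We denote the transposed $i$th row of $\widehat\Lambda^{\rm OLS}$ by $\widehat\lambda_i^{\rm OLS}$.

## 3 Assumptions

The number of factors $r$ is fixed. The six assumptions are numbered as in Barigozzi (2022).

**Assumption 1 (common component).**

(a) The loadings are deterministic, $\|\lambda_i\|\le C$, and $S_\Lambda\to\Sigma_\Lambda$, which is positive definite.

(b) The factors have zero mean and positive definite covariance $\Gamma^F=\mathbb E[F_tF_t']$, and $S_F\to_P\Gamma^F$.

**Assumption 2 (idiosyncratic component).**

(a) $\mathbb E[e_{it}]=0$ for all $i,t$.

(b) $\sum_{j,s}|\mathbb E[e_{it}e_{js}]|\le C$ for all $i,t$.

(c) For all $n,T$, all $i,j\le n$, and all $t\le T$,

$$
\Big|\sum_{s=1}^T\{e_{is}e_{js}-\mathbb E[e_{is}e_{js}]\}\Big|_2\le C\sqrt T, \tag{c1}
$$

$$
\Big|\sum_{k=1}^n\sum_{s=1}^T\lambda_k\{e_{ks}e_{is}-\mathbb E[e_{ks}e_{is}]\}\Big|_2\le C\sqrt{nT}, \tag{c2}
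$$

$$
\Big|\sum_{k=1}^n\sum_{s=1}^T F_s\{e_{ks}e_{kt}-\mathbb E[e_{ks}e_{kt}]\}\Big|_2\le C\sqrt{nT}. \tag{c3}
$$

Part (b) is weaker than Barigozzi's condition $|\mathbb E[e_{it}e_{js}]|\le\rho^{|t-s|}M_{ij}$, where $\rho<1$ and $\sum_jM_{ij}\le C$.

The three inequalities in part (c) are all displayed in Section 3 of Barigozzi (2022), and the argument there relies on them. They are presented as consequences of one assumption, which is described as summability of fourth-order cumulants and printed as

$$
\Big|\sum_{i=1}^n\sum_{t=1}^T\{e_{is}e_{jt}-\mathbb E[e_{is}e_{jt}]\}\Big|_2\le C\sqrt{nT},\qquad j\le n,\ s\le T. \tag{5}
$$

The description and the formula are not equivalent. Summable cumulants do imply part (c), as we prove in Appendix B.1. With (5) in place of part (c), both theorems are false. They remain false if one adds (c1) and the unweighted versions of (c2) and (c3), as Appendix B.2 shows. We therefore state the three inequalities themselves. Conditions like (c2) and (c3) are also assumed directly by Bai and Ng (2020, Assumption A3) and by Jiang, Uematsu, and Yamagata (2023, Assumption 4).

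**Assumption 3 (distinct eigenvalues).** The matrix $\Sigma_\Lambda\Gamma^F$ has no repeated eigenvalue.

These eigenvalues $v_1,\dots,v_r$ are positive. In decreasing order they form the diagonal matrix $V_0$ in the decomposition

$$
(\Gamma^F)^{1/2}\Sigma_\Lambda(\Gamma^F)^{1/2}=\Upsilon_0V_0\Upsilon_0',\qquad \Upsilon_0'\Upsilon_0=I_r. \tag{6}
$$

**Assumption 4 (independence).** The array $\{e_{it}\}$ is independent of the process $\{F_t\}$.

**Assumption 5 (central limit theorems).**

(a) For each $i$, $T^{-1/2}\sum_{t=1}^TF_te_{it}\to_d\mathcal N(0,\Phi_i)$.

(b) For each $t$, $n^{-1/2}\sum_{i=1}^n\lambda_ie_{it}\to_d\mathcal N(0,\Gamma_t)$.

Here $\Phi_i$ and $\Gamma_t$ are the limits of the covariance matrices of the two normalized sums.

**Assumption 6 (rates).** $\sqrt T/n\to0$ and $\sqrt n/T\to0$.

Equivalently, $\sqrt T\delta\to0$ and $\sqrt n\,\delta\to0$.

## 4 Equivalence of principal components and least squares

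Insert $X'X=X'F\Lambda'+X'E$ into the first equation of (2) and multiply on the right by $\widehat D^{-1}$. By (3) and (4), the result is

$$
\boxed{\ \widehat\Lambda=\widehat\Lambda^{\rm OLS}\widehat H+G\widehat\Lambda\widehat D^{-1},\qquad G:=\frac{X'E}{nT}.\ } \tag{7}
$$

Let $g_i'$ be the $i$th row of $G$, and write the OLS error as

$$
U:=\widehat\Lambda^{\rm OLS}-\Lambda=\frac{E'F}{T}S_F^{-1}.
$$

Neither $G$ nor $U$ involves a PC estimator, so both can be bounded directly from the assumptions (see Appendix A.1 for a proof).

**Lemma 1.** *Under Assumptions 1, 2, and 4:*

*(a) $n^{-1/2}U$, $G$, and $\sqrt n\,g_i$ are $O_P(\sqrt\delta)$;*

*(b) $n^{-1}\Lambda'U$, $n^{-1}x_t'U$, $n^{-1/2}G\Lambda$, and $g_i'\Lambda$ are $O_P(\delta)$.*

Identity (7) turns these bounds into the following comparison (see Appendix A.2 for a proof).

**Proposition 1.** *Under Assumptions 1, 2, and 4, $\widehat H$ and $\widehat H^{-1}$ are $O_P(1)$, and*

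*(a) $\widehat\lambda_i=\widehat H'\widehat\lambda_i^{\rm OLS}+O_P(\delta)$;*

*(b) $\widehat F_t=\widehat H^{-1}\widehat F_t^{\rm OLS}+O_P(\delta)$.*

This comparison allows repeated eigenvalues and any relative growth of $n$ and $T$.

## 5 The limit of $\widehat H$

Let $H_0:=(\Gamma^F)^{1/2}\Upsilon_0$. Let $\widehat J$ be the diagonal matrix whose $j$th entry is $1$ if $[H_0^{-1}\widehat H]_{jj}\ge0$ and $-1$ otherwise. The next result is a version of Bai (2003, Proposition 1) and Barigozzi (2022, Proposition 10). It is the only place where distinct eigenvalues are needed (see Appendix A.3 for a proof).

**Proposition 2.** *Under Assumptions 1 through 4, $\widehat H=H_0\widehat J+o_P(1)$.*

Changing the sign of a column of $\widehat V$ changes the sign of the same column of $\widehat H$. From now on we orient the sample eigenvectors so that $\widehat J=I_r$. Some such convention is implicit in any statement of the theorems below, since signs affect the off-diagonal asymptotic covariances. For arbitrary signs, the theorems hold with their left-hand sides premultiplied by $\widehat J$.

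## 6 Asymptotic normality

We begin with the loadings.

**Theorem 1.** *Under Assumptions 1 through 6, for each fixed $i$,*

$$
\sqrt T\big(\widehat\lambda_i-\widehat H'\lambda_i\big)\to_d
\mathcal N\Big(0,\ \Upsilon_0'(\Gamma^F)^{1/2}\,\Theta_i^{\rm OLS}\,(\Gamma^F)^{1/2}\Upsilon_0\Big),
$$

*where $\Theta_i^{\rm OLS}:=(\Gamma^F)^{-1}\Phi_i(\Gamma^F)^{-1}$.*

**Proof.** By Proposition 1(a) and (4),

$$
\sqrt T\big(\widehat\lambda_i-\widehat H'\lambda_i\big)=\widehat H'S_F^{-1}\frac1{\sqrt T}\sum_{t=1}^TF_te_{it}+O_P(\sqrt T\delta).
$$

The remainder vanishes because $\sqrt T/n\to0$, and $\widehat H'S_F^{-1}\to_PH_0'(\Gamma^F)^{-1}$ by Proposition 2. Assumption 5(a) and Slutsky's theorem give the result. $\Box$

The factors are treated in the same way.

**Theorem 2.** *Under Assumptions 1 through 6, for each fixed $t$,*

$$
\sqrt n\big(\widehat F_t-\widehat H^{-1}F_t\big)\to_d
\mathcal N\Big(0,\ \Upsilon_0'(\Gamma^F)^{-1/2}\,\Pi_t^{\rm OLS}\,(\Gamma^F)^{-1/2}\Upsilon_0\Big),
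$$

*where $\Pi_t^{\rm OLS}:=\Sigma_\Lambda^{-1}\Gamma_t\Sigma_\Lambda^{-1}$.*

**Proof.** By Proposition 1(b) and (4),

$$
\sqrt n\big(\widehat F_t-\widehat H^{-1}F_t\big)=\widehat H^{-1}S_\Lambda^{-1}\frac1{\sqrt n}\sum_{i=1}^n\lambda_ie_{it}+O_P(\sqrt n\,\delta).
$$

The remainder vanishes because $\sqrt n/T\to0$, and $\widehat H^{-1}S_\Lambda^{-1}\to_PH_0^{-1}\Sigma_\Lambda^{-1}$ by Proposition 2. Assumption 5(b) and Slutsky's theorem give the result. $\Box$

## Appendix A. Proofs of the main results

### A.1 Proof of Lemma 1

For constants $c_{it}$, Assumption 2(b) and the inequality $2|c_{it}c_{js}|\le c_{it}^2+c_{js}^2$ give $\mathbb E(\sum c_{it}e_{it})^2\le C\sum c_{it}^2$. By Assumption 4 we may apply this conditionally on $F$ to each entry of $F'E$ and $F'E\Lambda$. Since $\mathbb E\|F\|_F^2\le CT$ and $\|\Lambda\|_F^2\le Cn$,

$$
|F'E|_2+|F'E\Lambda|_2\le C\sqrt{nT}. \tag{A1}
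$$

Next, split each product of two idiosyncratic components into its mean and a centered part. Bounding the means by Assumption 2(b), and the centered parts by (c1), (c2), and (c3) respectively, gives

$$
|e_{(i)}'E|_2+|e_{(i)}'E\Lambda|_2\le C(T+\sqrt{nT}),\qquad |F'Ee_t|_2\le C(n+\sqrt{nT}). \tag{A2}
$$

For the last term, the means contribute at most $\sum_{k,s}|F_s|_2\,|\mathbb E[e_{ks}e_{kt}]|\le Cn$.

Since $nT\,g_i'=\lambda_i'F'E+e_{(i)}'E$, these bounds yield

$$
|g_i|_2+|g_i'\Lambda|_2\le C\Big(\frac1n+\frac1{\sqrt{nT}}\Big)\le C\sqrt{\frac\delta n}\le C\delta .
$$

Summing squares over $i$ gives $|G|_2\le C\sqrt\delta$ and $|G\Lambda|_2\le C\sqrt n\,\delta$.

Finally, $S_F^{-1}=O_P(1)$. Hence $U$ and $\Lambda'U$ are $O_P(\sqrt{n/T})$ by (A1), and $x_t'U=F_t'\Lambda'U+e_t'U=O_P(\sqrt{n/T}+n/T)=O_P(n\delta)$ by (A2). $\Box$

### A.2 Proof of Proposition 1

*Eigenvalues.* By Lemma 1(a),

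$$
\frac{X'X}{nT}-\frac{\Lambda S_F\Lambda'}{n}=G+\frac{US_F\Lambda'}{n}=o_P(1).
$$

The $r$ largest eigenvalues of $\Lambda S_F\Lambda'/n$ are those of $S_F^{1/2}S_\Lambda S_F^{1/2}$. So Weyl's inequality and (6) give $\widehat D\to_PV_0$. By (2) and (3), $\widehat D^{-1}$, $n^{-1/2}\widehat\Lambda$, and $\widehat H$ are therefore $O_P(1)$.

*Loadings.* Let $\Delta:=G\widehat\Lambda\widehat D^{-1}$ be the remainder in (7). By (7) and Lemma 1(a),

$$
R:=\widehat\Lambda-\Lambda\widehat H=U\widehat H+\Delta=O_P(\sqrt{n\delta}). \tag{A3}
$$

Substituting $\widehat\Lambda=\Lambda\widehat H+R$ into the definition of $\Delta$ gives

$$
\Delta=(G\Lambda\widehat H+GR)\widehat D^{-1}. \tag{A4}
$$

By Lemma 1, this matrix is $O_P(\sqrt n\,\delta)$, and its $i$th row $(g_i'\Lambda\widehat H+g_i'R)\widehat D^{-1}$ is $O_P(\delta)$. This proves part (a).

*Factors.* Both $Y=\Lambda$ and $Y=x_t$ are $O_P(\sqrt n)$. For either choice, Lemma 1(b) and the bound on $\Delta$ give

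$$
\frac{Y'R}{n}=\frac{Y'U}{n}\widehat H+\frac{Y'\Delta}{n}=O_P(\delta).
$$

Also, $R'R/n=O_P(\delta)$ by (A3). Substituting $\widehat\Lambda=\Lambda\widehat H+R$ into the last two equations of (2) and into (3) thus gives

$$
\widehat D=\widehat H'S_\Lambda\widehat H+O_P(\delta), \tag{A5}
$$

$$
\widehat D\widehat F_t=\widehat H'S_\Lambda\widehat F_t^{\rm OLS}+O_P(\delta), \tag{A6}
$$

$$
\widehat H\widehat D=S_FS_\Lambda\widehat H+O_P(\delta). \tag{A7}
$$

By (A5), $(\widehat D^{-1}\widehat H'S_\Lambda)\widehat H=I_r+O_P(\delta)$. So $\widehat H$ is invertible with probability tending to one, and

$$
\widehat H^{-1}=\widehat D^{-1}\widehat H'S_\Lambda+O_P(\delta)=O_P(1).
$$

Since $\widehat F_t^{\rm OLS}=O_P(1)$, multiplying (A6) by $\widehat D^{-1}$ proves part (b). $\Box$

### A.3 Proof of Proposition 2

By (6), $\Gamma^F\Sigma_\Lambda H_0=H_0V_0$ and $H_0'\Sigma_\Lambda H_0=V_0$. In terms of $P:=H_0^{-1}\widehat H=O_P(1)$, equations (A7) and (A5) therefore become

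$$
PV_0=V_0P+o_P(1),\qquad P'V_0P=V_0+o_P(1).
$$

The first says that $(v_k-v_j)P_{jk}=o_P(1)$, so $P_{jk}=o_P(1)$ for $j\ne k$ by Assumption 3. The second then gives $P_{jj}^2\to_P1$. Hence $P=\widehat J+o_P(1)$. $\Box$

## Appendix B. The fourth-moment condition

### B.1 Summable cumulants imply Assumption 2(c)

Let $a,b,c,d$ denote index pairs $(i,t)$, and let $\gamma_{ab}:=\mathbb E[e_ae_b]$. Suppose that Assumptions 1, 2(a), 2(b), and 4 hold, that fourth moments are finite, and that

$$
\sup_a\sum_{b,c,d}|\operatorname{cum}(e_a,e_b,e_c,e_d)|\le C.
$$

Each sum in (c1)–(c3) has the form $Q=\sum_{a\in A}w_a(e_ae_{a^*}-\gamma_{aa^*})$ for some map $a\mapsto a^*$. The weights are independent of the idiosyncratic components and satisfy $|w_a|_2\le C$. Now

$$
\operatorname{Cov}(e_ae_{a^*},e_be_{b^*})=\operatorname{cum}(e_a,e_{a^*},e_b,e_{b^*})+\gamma_{ab}\gamma_{a^*b^*}+\gamma_{ab^*}\gamma_{a^*b}.
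$$

The last two terms together are at most $C(|\gamma_{ab}|+|\gamma_{a^*b}|)$ in absolute value. For fixed $a$, the absolute covariances therefore sum over $b$ to at most $C$. Thus $\mathbb E\|Q\|^2\le C|A|$, where $|A|=T$ in (c1) and $|A|=nT$ in (c2) and (c3). $\Box$

### B.2 Unweighted conditions are not sufficient

In both examples $r=1$, and a *random sign* is uniform on $\{-1,1\}$.

**Condition (5).** Let $F_t,\eta_i,\xi_t$ be independent random signs, and set $\lambda_i=1$ and $e_{it}=2\eta_i\xi_t$. The $e_{it}$ are bounded and uncorrelated, Assumption 5 holds with $\Phi_i=\Gamma_t=4$, and (5) holds with $C=4$. Along $n=T$, Assumptions 1–6 of Barigozzi (2022) thus hold as printed.

The entries of $X'X/T$ are $1+4\eta_i\eta_j+o_P(1)$ uniformly in $i,j$, and $n^{-1}\sum_i\eta_i\to_P0$. Hence $\widehat D\to_P4$. With $\alpha:=n^{-1}\sum_j\widehat\lambda_j$ and $\beta:=n^{-1}\sum_j\eta_j\widehat\lambda_j$, equation (2) reads

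$$
\widehat D\widehat\lambda_i=\alpha+4\eta_i\beta+o_P(1)
$$

uniformly in $i$. Averaging over $i$ gives $\alpha\to_P0$, and the normalization in (2) then gives $|\widehat\lambda_i|\to_P2$. On the other hand, $\widehat H=\alpha/\widehat D\to_P0$ and $\widehat F_t=O_P(1)$. Both theorems fail.

**The weights in (c2).** Let $\zeta,\epsilon$ be random signs and let $u_{kt}$ be standard normal variables, all independent. Set $\lambda_k=(-1)^k$, $F_t=\zeta(-1)^t$, and $B_m:=\{(m-1)!+1,\dots,m!\}$ for $m\ge2$. Put $e_{kt}=u_{kt}$, except that

$$
e_{1t}=\epsilon\,|B_m|^{-1/2}\sum_{k\in B_m}\lambda_ku_{kt}\qquad\text{for }t\in B_m .
$$

The $e_{kt}$ are uncorrelated and each is standard normal. Each series is i.i.d., and each cross-section differs from an i.i.d. one in at most one entry. So Assumption 5 holds with $\Phi_i=\Gamma_t=1$.

Given $\epsilon$, the array is Gaussian with covariance of norm at most 2. A sum of $q$ distinct products $\pm e_ae_b$ therefore has conditional variance at most $8q$. The only nonzero off-diagonal conditional covariances are $\epsilon(-1)^k|B_m|^{-1/2}$, between $e_{1t}$ and $e_{kt}$ for $k,t\in B_m$.

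Consider the centered sums in (5), (c1), and the unweighted versions of (c2) and (c3). Because the signs alternate and $|B_m|\ge t/2$, date $t$ contributes at most $\sqrt{2/t}$ in absolute value to each conditional mean. Each sum thus has variance at most $8q+8T$, and all four conditions hold.

Now take $n=T=m!$. For $t\in B_m$, which is a fraction $1-1/m$ of the dates, $|n^{-1/2}\Lambda'e_t-\epsilon e_{1t}|_2\le Cm^{-1/2}$. By (A1) and the law of large numbers,

$$
\sqrt T\,g_1'\Lambda=\frac1T\sum_{t=1}^Te_{1t}\frac{\Lambda'e_t}{\sqrt n}+o_P(1)=\epsilon+o_P(1). \tag{B1}
$$

Lemma 1(a), the limit $\widehat D\to_P1$, and (A3) do not use (c2) or (c3). With (2), they give $\widehat H^2\to_P1$. Then (7), (A4), and (B1) yield

$$
\sqrt T\,|\widehat\lambda_1-\widehat H\lambda_1|=|Z+\epsilon|+o_P(1),
$$

where $Z:=T^{-1/2}\sum_tF_te_{1t}$ is standard normal and independent of $\epsilon$. Theorem 1 would require the limit law of $|Z|$, so it fails.

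**The weights in (c3).** Interchange the two indices of the preceding array, keeping $\lambda_k$ and $F_t$, and use independent standard normal entries for $t\le0$. By symmetry, (5) and the unweighted (c3) hold. Distinct series are now conditionally independent, so (c1) and (c2) hold as well, with or without weights.

Appendix A then applies except for the bound on $e_t'U$, so (A6) acquires the extra term $\widehat H\,e_t'U/n$. Along $n=T=m!$, the calculation in (B1) gives $n^{-1/2}e_1'U=\zeta\epsilon+o_P(1)$. Hence

$$
\sqrt n\,|\widehat F_1-\widehat H^{-1}F_1|=|Z^*+\zeta\epsilon|+o_P(1),
$$

where $Z^*:=n^{-1/2}\Lambda'e_1$ is standard normal and independent of $(\zeta,\epsilon)$. So Theorem 2 fails.
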